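# Which structures make sparse principal component analysis computationally easier?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the spiked Wishart model when the support of the spike belongs to a prescribed family of sets. We determine the polynomial-time sample complexity, up to an arbitrarily small power of the model size, for every family built from single coordinates by polynomially many choices and unions. This class contains every model whose projection is a max-plus dynamic program, including paths in any directed acyclic graph and subtrees of any tree. It also contains overlapping groups, for which projection is NP-hard. The answer is $\kappa/\lambda^2$, where $\lambda$ is the signal strength and $\kappa$ is the number of edges of the largest diamond graph whose paths embed in the family. One polynomial-time algorithm attains this threshold for all of these models. Under the bipartite planted clique conjecture of Brennan and Bresler, no polynomial-time algorithm improves on it by a polynomial factor for any of them. The main tool is a linear program that yields either an efficient estimator or an embedded hard instance.

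## 1 Introduction

A $k$-sparse principal component of constant strength in $\mathbb R^d$ can be estimated from about $k\log d$ samples. Known polynomial-time methods need about $\min\{k^2,d\}$, and planted clique reductions indicate that this gap is inherent. In applications the support is often known to be a path, a subtree or a union of groups, and one may hope that this knowledge narrows the gap.

Wang, Lou and Pananjady (2023) raised this question for unions of coordinate subspaces. They showed that a projected power method converges locally, and gave an initialization that uses about $k^2$ samples whatever the structure. They also gave evidence that $k^2$ samples are needed in two examples: paths in a complete layered graph and subtrees of a complete binary tree. This cannot be the answer for every structure, since a single $k$-dimensional subspace needs only about $k$ samples. We therefore ask:

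*Given a structure, how many samples does a polynomial-time algorithm need, and which feature of the structure decides this?*

### 1.1 Contributions and organization

Section 2 introduces structures generated by circuits, together with a combinatorial parameter $\kappa$, the *diamond number*, which lies between $k/4$ and $\min\{k^2,d\}$. Our main result, Theorem 1 in Section 3, identifies $\kappa/\lambda^2$ as the computational threshold of every such structure. It has three ingredients.

- A structure with no large diamond has a short list of coordinate sets, one of which sees a large part of any given support. The list can be computed in polynomial time (Theorem 2).
- Ordinary PCA on the listed sets, followed by thresholding, estimates the spike at a nearly minimax rate (Proposition 1).
- On a diamond, no efficient method improves on ordinary PCA by a polynomial factor, assuming the conjecture (Proposition 2).

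Section 4 gives closed forms for hierarchical sparsity and arbitrary overlapping groups. These show that every exponent between $k$ and $k^2$ occurs. All proofs are in the appendix.

### 1.2 Related work

**Algorithms for sparse PCA.** Diagonal thresholding (Johnstone and Lu, 2009) and covariance thresholding (Deshpande and Montanari, 2016) work with about $k^2$ samples. Ding et al. (2019) trade time for samples by enumerating small coordinate sets and extending each by a thresholded power step; see also Yuan and Zhang (2013). Our estimator has the same form. What is new is the construction of the sets and the proof that they are optimal.

**Computational limits.** Planted clique reductions for sparse PCA began with Berthet and Rigollet (2013). They were extended to the spiked model by Gao, Ma and Zhou (2017), Brennan, Bresler and Huleihel (2018), and Brennan and Bresler (2019). We use reductions because low-degree lower bounds can mispredict the complexity of structured problems (Holmgren and Wein, 2020; Buhai et al., 2025; Mao, 2026).

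**Structured PCA and related problems.** Structured sparsity was developed in compressed sensing (Baraniuk et al., 2010; Hegde, Indyk and Schmidt, 2015). Asteris et al. (2015) introduced PCA along the paths of a directed acyclic graph. The closest work to ours is Wang, Lou and Pananjady (2023), which gives a reduction for complete layered graphs and a lower bound against one semidefinite relaxation for binary trees. The tight reductions that we know of all concern models with the threshold of ordinary sparse PCA.

## 2 Problem setting, background, and examples

We observe independent samples $x_1,\dots,x_n$ from $\mathcal D(\lambda;v_*)=\mathcal N(0,I_d+\lambda v_*v_*^\top)$. A *structure* is a family $\mathcal F$ of subsets of $[d]$ that is closed under taking subsets and has a nonempty member. Its members are called *supports*, and $k$ is their largest size. We assume that $v_*$ lies in
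$$\mathcal M=\{v\in\mathbb R^d:\ \|v\|_2=1,\ \operatorname{supp}(v)\in\mathcal F\}.$$
This is the union-of-linear-structures model of Wang, Lou and Pananjady, written in a known basis.

*Detection* asks us to distinguish these distributions from the null $\mathcal N(0,I_d)$. *Estimation* asks for $v_*$ up to sign. For bounded $\lambda$ and $k\ge2$, the minimax sample complexity of estimation is $k/\lambda^2$ up to a factor $\log d$. Indeed, the model contains a $k$-dimensional subspace and is contained in the $k$-sparse model (Vu and Lei, 2012).

**Definition 1 (Circuit structure).** A *circuit* is an acyclic network of gates, one of which is the output. There are three kinds of gate.

- An *input gate* generates a single set, either a singleton $\{i\}$ or the empty set.
- A *choice gate* has two predecessors and generates every set generated by either of them.
- A *union gate* has two predecessors, possibly equal. It generates $S_1\cup S_2$ whenever the first generates $S_1$ and the second generates $S_2$. These sets may overlap.

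The structure of the circuit consists of all subsets of the sets generated by the output gate.

**Remark 1.** Projection onto the model amounts to maximizing $\sum_{i\in S}w_i$ over $S\in\mathcal F$, for weights $w\ge0$. Suppose this maximum is computed from $w_1,\dots,w_d$ and $0$ by a fixed sequence of maxima and additions. Reading maxima as choices and additions as unions gives a circuit for $\mathcal F$. To see this, take $w=e_i$, which shows that no sum contributing to the output repeats a coordinate. Then take $w=\mathbf 1_J$. The value equals $|J|$ exactly when $J\in\mathcal F$, and also exactly when a generated set contains $J$.

### 2.1 Examples

Each of the following has a circuit of size polynomial in its description.

- **Paths in any directed acyclic graph.** The gate for a vertex is the union of that vertex with a choice among the gates of its out-neighbors.
- **Rooted subtrees with at most $k$ nodes, in any tree.** The usual recursion divides the budget among the children (Cartis and Thompson, 2013).
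- **Unions of $g$ groups from any list.** Take the $g$-fold union of a choice among the groups. Ordinary sparsity is the case of singleton groups, and nesting the construction gives hierarchical sparsity.
- **Walks with at most $k$ vertices in any graph.** Use one gate for each vertex and remaining length.

### 2.2 The diamond number

The diamond graph $\mathsf D_0$ is a single edge from a source to a terminal. The graph $\mathsf D_{H+1}$ is obtained by replacing each edge of $\mathsf D_H$ with two parallel paths of two edges. These graphs are familiar from metric embedding theory (Newman and Rabinovich, 2003). The graph $\mathsf D_H$ has $4^H$ edges, and each of its source–terminal paths has $2^H$ edges.

An edge has an address $(b_1,a_1,\dots,b_H,a_H)\in\{0,1\}^{2H}$. At stage $l$, the bit $b_l$ selects one of the two parallel paths and $a_l$ selects an edge on it. By induction, a set of edges lies on one source–terminal path if and only if every two of its addresses first differ in an $a$-coordinate.

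**Definition 2 (Diamond number).** We say that $\mathsf D_H$ *embeds* in $\mathcal F$ if some injection from its edges to $[d]$ sends every source–terminal path to a support. The diamond number $\kappa=\kappa(\mathcal F)$ is the largest $4^H$ for which $\mathsf D_H$ embeds.

Any diamond with at most $k$ edges fits inside one support. Conversely, an embedding requires $2^H\le k$ and $4^H\le d$. Hence $k/4<\kappa\le\min\{k^2,d\}$.

### 2.3 The hardness assumption

Consider bipartite graphs with $N$ left vertices, divided into $K$ known parts of equal size, and $M$ right vertices. Under $H_0$, edges are present independently with probability $1/2$. Under $H_1$, we also choose one uniform vertex from each left part and a uniform set of $K'$ right vertices, and add all edges between the two chosen sets.

**Conjecture 1 (Brennan and Bresler, 2020).** Suppose that $N,M\to\infty$ are polynomially related, $\limsup\log_NK<1/2$ and $\limsup\log_MK'<1/2$. Then every sequence of randomized polynomial-time tests has Type I plus Type II error at least $1-o(1)$.

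This is their $k$-part bipartite planted clique conjecture, restricted to a polynomial distance from the threshold. It is the bipartite counterpart of the assumption used by Wang, Lou and Pananjady. We allow the tests polynomial advice, which our reduction uses only to store the model, its parameters and an embedded diamond (see Remark 3). As in earlier reductions, we assume exact real arithmetic and Gaussian sampling.

### 2.4 Notation

The size parameter $s\ge d$ is an upper bound on the number of gates. When no circuit is given, $s$ is any upper bound on $d$. Asymptotic notation refers to $s\to\infty$. Constants $C,C_0,C_1,c$ may depend on the fixed parameters $\epsilon$ and $A$ below. A subscript $I\subseteq[d]$ restricts a vector or a symmetric matrix to the coordinates in $I$, and restricted eigenvectors are padded with zeros.

## 3 General results

### 3.1 The computational threshold

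**Theorem 1.** Fix $\epsilon\in(0,1)$ and $A\ge1$, and let $s^{-A}\le\lambda\le A$.

(a) There is an algorithm that takes a circuit and the samples, runs in time $n\,s^{O(1/\epsilon)}$, and has the following guarantee for large $s$. Suppose that
$$n\ge s^{\epsilon}\,\kappa/\lambda^2 .$$
Under the null, it reports no spike with probability at least $1-C/s$. For every $v_*\in\mathcal M$, with probability at least $1-C/s$ it reports a spike and returns $\widehat v$ with
$$\min_{\pm}\|\widehat v\pm v_*\|_2\le \frac{C\log s}{\lambda}\sqrt{\frac kn}. \tag{1}$$

(b) Assume Conjecture 1. Consider any sequence of structures with $\kappa\ge s^\epsilon$, and let
$$n\le s^{-\epsilon}\,\kappa/\lambda^2 .$$
Every test running in time polynomial in $s$ has worst-case Type I plus Type II error at least $1-o(1)$. Moreover, for fixed $\delta>0$, no polynomial-time unit-norm estimator satisfies $\Pr\{|\langle\widehat v,v_*\rangle|\ge\delta\}\ge\delta$ for all $v_*\in\mathcal M$ along the sequence.

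Part (b) applies to each sequence of structures separately, so it covers algorithms designed for that sequence. It does not require a circuit. Together, the two parts show that the statistical–computational gap of a circuit structure is $\kappa/k$, up to arbitrarily small powers of $s$. A polynomial gap is present exactly when the structure contains a diamond polynomially larger than its largest support.

### 3.2 Screens and diamonds

The algorithm uses the structure only through the following object.

**Definition 3 (Screen).** A list $\mathcal B$ of nonempty subsets of $[d]$, called *blocks*, is an *$r$-screen* for $\mathcal F$ if every nonempty $J\in\mathcal F$ has a block $B\in\mathcal B$ with
$$\frac{|J\cap B|}{|J|}\ge\frac{\sqrt{|B|}}{r}. \tag{2}$$

Suppose that $v_*$ has entries of equal magnitude on $J$. Restricted to $B$, the spike has strength $\lambda|J\cap B|/|J|$, while the noise has norm about $\sqrt{|B|/n}$. Thus (2) says that PCA on $B$ sees the spike once $n\gg r^2/\lambda^2$.

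**Theorem 2.** Fix $\epsilon\in(0,1)$ and $A\ge1$, and let $s$ be large.

(a) Given a circuit, one can compute in deterministic time $s^{O(1/\epsilon)}$ a number $r$ and an $r$-screen with $r^2\le s^\epsilon\kappa$.

(b) For any structure, every $r$-screen with at most $s^A$ blocks has $r^2\ge s^{-\epsilon}\kappa$.

This theorem is unconditional. In particular, the threshold $\kappa$ can itself be approximated within a factor $s^\epsilon$ in polynomial time.

To prove part (a), we cut each derivation of a support into a tree of constant depth, as in depth reduction for arithmetic circuits (Valiant et al., 1983). A linear program assigns a block to every possible node of such a tree. If its value is small, the blocks form a screen. If its value is large, a dual solution defines a branching process that reaches many distinct coordinates, and pruning this process produces a diamond. The comparison between survival probabilities and cuts is in the spirit of Lyons (1990).

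**Remark 2.** The circuit need only approximate the model. Suppose it generates $\mathcal F_0\subseteq\mathcal F$, and every $J\in\mathcal F$ has a subset in $\mathcal F_0$ of size at least $|J|/m$. An $r$-screen for $\mathcal F_0$ is then an $mr$-screen for $\mathcal F$, and $\kappa(\mathcal F_0)\le\kappa(\mathcal F)$. Hence Theorem 1 holds for $\mathcal F$ whenever $m=s^{o(1)}$.

### 3.3 Estimation from a screen

Split the samples into three batches of size $\lfloor n/3\rfloor$, with sample covariances $\widehat\Sigma^{(1)},\widehat\Sigma^{(2)},\widehat\Sigma^{(3)}$. Let $\zeta=C_0\sqrt{(\log s)/n}$, and let $\eta$ set to zero all entries of magnitude at most $\zeta$.

**Algorithm 1 (Screened PCA).**

1. For each $B\in\mathcal B$, compute a leading unit eigenvector $u_B$ of $\widehat\Sigma^{(1)}_B$.
2. Let $T$ be the union of the supports of the vectors $\eta\big((\widehat\Sigma^{(2)}-I_d)u_B\big)$. If $T$ is empty, report no spike and stop.
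3. Compute a leading unit eigenvector $w$ of $\widehat\Sigma^{(1)}_T$.
4. Report a spike and return $\eta\big((\widehat\Sigma^{(3)}-I_d)w\big)$, normalized to unit length.

**Proposition 1.** Let $\mathcal B$ be an $r$-screen with at most $s^A$ blocks, and let $\lambda\le A$. For suitable constants $C_0$ and $C_1$, Algorithm 1 has the guarantees of Theorem 1(a) whenever $n\lambda^2\ge C_1r^2\log^3s$.

No assumption is made on the signs or magnitudes of the entries of $v_*$. The algorithm does not need to know $k$ or $\lambda$, and it never projects onto the model.

### 3.4 Average-case hardness

**Proposition 2.** Suppose that $s^{-A}\le\lambda\le A$, $\kappa\ge s^\epsilon$ and $n\lambda^2\le s^{-\epsilon}\kappa$. There are parameters satisfying the conditions of Conjecture 1, with $N=s^{\Theta(1)}$, for which the following holds. Given an embedding of a largest diamond, a randomized polynomial-time map transforms the bipartite graph into an $n\times d$ matrix. Up to total variation distance $o(1)$, this matrix has law $\mathcal N(0,I_d)^{\otimes n}$ under $H_0$, and is a mixture of laws $\mathcal D(\lambda;v)^{\otimes n}$ with $v\in\mathcal M$ under $H_1$.

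Earlier reductions identify coordinates with vertices, which produces supports scattered at random. A path in a diamond is instead clustered at every scale. We therefore identify coordinates with tuples of left vertices and multiply the corresponding rows of the adjacency matrix. We then use the much larger right side to remove the resulting dependence. Brennan and Bresler (2020) make a related use of unbalanced sides in their reduction to negatively spiked PCA. Our first and last steps use rejection sampling (Ma and Wu, 2015; Gao, Ma and Zhou, 2017) and random rotation (Brennan, Bresler and Huleihel, 2018).

## 4 End-to-end analysis for specific examples

### 4.1 Hierarchical and group sparsity

Index the coordinates by the leaves of a tree of depth $L$ in which each node at depth $j-1$ has $m_j$ children. A support may use at most $k_j\le m_j$ children of each such node.

**Corollary 1.** Suppose that all $k_j$ and $m_j$ are powers of two, and let
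$$\Theta=\min_{0\le j\le L}\ (k_1\cdots k_j)^2\,m_{j+1}\cdots m_L .$$
Then $\Theta/2\le\kappa\le s^{o(1)}\Theta$.

For $g$ active groups among disjoint groups of size $b$, the threshold is $\min\{g^2b,d\}/\lambda^2$. Since $k=gb$, group structure saves a factor $b$ over $k^2$, and under Conjecture 1 it saves essentially no more. Varying $b$ gives every exponent between $k$ and $k^2$.

### 4.2 Overlapping groups

**Corollary 2.** Let the supports be the subsets of unions of $g$ groups from an arbitrary list $\mathcal G$ of at most $s$ groups, and let
$$\Theta=\min_{Z\subseteq[d]}\Big\{|Z|+g^2\max_{G\in\mathcal G}|G\setminus Z|\Big\}.$$
Then $c\,\Theta\le\kappa\le s^{o(1)}\Theta$.

Exact projection onto this model is the NP-hard maximum coverage problem. The threshold $\Theta/\lambda^2$ is nevertheless attained in polynomial time, in the sense of Theorem 1.

### 4.3 Paths, trees and connected subgraphs

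Theorem 1 applies directly to the model of Asteris et al. (2015) on every directed acyclic graph, and to tree sparsity on every tree. In the complete binary tree, any $\lfloor k/\log_2(d+1)\rfloor$ coordinates form a support. Thus $\kappa=\min\{k^2,d\}$ up to logarithmic factors, and the barrier suggested by the semidefinite bound of Wang, Lou and Pananjady holds for all efficient algorithms. In this case the conclusion also follows from the hardness of ordinary sparse PCA.

Theorem 1 also applies to connected subgraphs with at most $k$ vertices in an arbitrary graph. A traversal of a spanning tree covers such a subgraph by two walks of at most $k$ vertices each, so Remark 2 applies with $m=2$.

## 5 Discussion

For structures generated by small circuits, one family of graphs accounts for every polynomial statistical–computational gap, assuming Conjecture 1. Several questions remain. Our bounds match only up to $s^\epsilon$, and the exponent of the running time grows like $1/\epsilon$. We assume a known basis and a bounded signal strength. We also do not derive the lower bound from the ordinary planted clique conjecture.

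We do not expect Theorem 1(a) to hold for all structures. Take the graphs of polynomials of degree at most $\sqrt k$ over a field with $k$ elements. Two such graphs share at most $\sqrt k$ points. If $4^H>4k$, this would force an entire top-level branch of an embedded $\mathsf D_H$ into a single graph, which is too small to hold it. So $\kappa\le4k$, yet we know of no efficient estimator for this model with nearly $k$ samples.

## References

- Asteris, Kyrillidis, Dimakis, Yi and Chandrasekaran (2015). Stay on path: PCA along graph paths. *ICML*.
- Baraniuk, Cevher, Duarte and Hegde (2010). Model-based compressive sensing. *IEEE Trans. Inf. Theory*.
- Berthet and Rigollet (2013). Complexity theoretic lower bounds for sparse principal component detection. *COLT*.
- Brennan and Bresler (2019). Optimal average-case reductions to sparse PCA. *COLT*.
- Brennan and Bresler (2020). Reducibility and statistical-computational gaps from secret leakage. *COLT*; arXiv:2005.08099, Conjecture 2.3.
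- Brennan, Bresler and Huleihel (2018). Reducibility and computational lower bounds for problems with planted sparse structure. *COLT*.
- Buhai, Hsieh, Jain and Kothari (2025). The quasi-polynomial low-degree conjecture is false. arXiv:2505.17360.
- Cartis and Thompson (2013). An exact tree projection algorithm for wavelets. *IEEE Signal Process. Lett.*
- Deshpande and Montanari (2016). Sparse PCA via covariance thresholding. *JMLR*.
- Ding, Kunisky, Wein and Bandeira (2019). Subexponential-time algorithms for sparse PCA. arXiv:1907.11635.
- Gao, Ma and Zhou (2017). Sparse CCA: adaptive estimation and computational barriers. *Ann. Statist.*
- Grötschel, Lovász and Schrijver (1988). *Geometric Algorithms and Combinatorial Optimization*. Springer.
- Hegde, Indyk and Schmidt (2015). A nearly-linear time framework for graph-structured sparsity. *ICML*.
- Holmgren and Wein (2020). Counterexamples to the low-degree conjecture. arXiv:2004.08454.
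- Johnstone and Lu (2009). On consistency and sparsity for principal components analysis in high dimensions. *JASA*.
- Lyons (1990). Random walks and percolation on trees. *Ann. Probab.*
- Ma and Wu (2015). Computational barriers in minimax submatrix detection. *Ann. Statist.*
- Mao (2026). The polynomial-time low-degree conjecture is false. arXiv:2607.20318.
- Newman and Rabinovich (2003). A lower bound on the distortion of embedding planar metrics into Euclidean space. *Discrete Comput. Geom.*
- Valiant, Skyum, Berkowitz and Rackoff (1983). Fast parallel computation of polynomials using few processors. *SIAM J. Comput.*
- Vershynin (2018). *High-Dimensional Probability*. Cambridge University Press.
- Vu and Lei (2012). Minimax rates of estimation for sparse PCA in high dimensions. *AISTATS*.
- Wang, Lou and Pananjady (2023). Do algorithms and barriers for sparse principal component analysis extend to other structured settings? arXiv:2307.13535.
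- Yuan and Zhang (2013). Truncated power method for sparse eigenvalue problems. *JMLR*.

## A Appendix

We use the following form of the Chernoff bound. If $X$ is hypergeometric, or is a sum of independent variables in $[0,1]$, then
$$\Pr\{X\ge x\}\le2^{-x}\qquad\text{for all }x\ge6\,\mathbb EX. \tag{3}$$

### A.1 Proof of Theorem 1

For part (a), apply Theorem 2(a) with $\epsilon/2$ in place of $\epsilon$. For large $s$ we have $n\lambda^2\ge s^{\epsilon/2}r^2\ge C_1r^2\log^3s$, so Proposition 1 applies after enlarging $A$.

The detection claim in part (b) follows by composing a test with the map of Proposition 2. For estimation, let $n'=\lceil s^{-\epsilon/2}\kappa/\lambda^2\rceil\ge n$. Then $n'\lambda^2\to\infty$, and $2n'\lambda^2\le s^{-\epsilon/3}\kappa$ for large $s$.

Given $2n'$ samples, run the estimator on the first $n$. Reject the null if the average of $\langle\widehat v,x_i\rangle^2$ over the last $n'$ samples exceeds $1+\lambda\delta^2/2$. Conditionally on $\widehat v$, this average has mean $1$ under the null and $1+\lambda\langle\widehat v,v_*\rangle^2$ otherwise. Its standard deviation is $O(1/\sqrt{n'})=o(\lambda)$. The test therefore has total error at most $1-\delta+o(1)$, which contradicts the detection claim with $\epsilon/3$ in place of $\epsilon$. ∎

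### A.2 Proof of Theorem 2

Let $t=2^\tau$ be the largest power of two not exceeding $s^{\epsilon/18}$. We consider depths $1\le h\le h_0$, where $h_0=\lceil\frac12\log_ts\rceil+6=O(1/\epsilon)$. The first lemma contains all that we need from the circuit.

**Lemma 1.** There is a set $\mathcal U$ of at most $(s+1)^2$ *states*. Each state $u$ has a family $\mathcal F_u\ni\emptyset$ that is closed under subsets, and a nonempty set of *splits* $(u_1,\dots,u_t)\in\mathcal U^t$. A root state has family $\mathcal F$, and the following hold.

(i) If $(u_1,\dots,u_t)$ is a split of $u$ and $J_a\in\mathcal F_{u_a}$ for all $a$, then $\bigcup_aJ_a\in\mathcal F_u$.

(ii) For an integer $w\ge1$, every $J\in\mathcal F_u$ with $|J|\le wt/8$ is such a union with $|J_a|\le w$ for all $a$.

(iii) Given weights on the states, a split of $u$ of maximum total weight can be found in polynomial time. So can the singletons in $\mathcal F_u$.

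For paths in a graph, one can think of a state as a pair of endpoints, and of a split as a subdivision into $t$ segments.

A *plan* is a complete $t$-ary tree of depth $h$ whose nodes carry states. The root carries the root state, and the children of each internal node form a split of its state. A leaf with state $u$ also carries a *label*, which is either blank or a coordinate $i$ with $\{i\}\in\mathcal F_u$. Applying (ii) repeatedly shows that every support of size at most $(t/8)^h$ is the set of coordinate labels of some plan.

The *history* $\nu(x)$ of a node $x$ is the sequence of states from the root to $x$, together with the label if $x$ is a leaf. We call every sequence of this form a history, whether or not it occurs in a plan. There are $s^{O(h)}$ histories. Write $|\nu|$ for the depth of $\nu$.

Assign a vector $c_\nu\in[0,1]^d$ to every history. Call $c$ *feasible* if, for every leaf history $\nu$ with a coordinate label $i$,
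$$\sum_{\nu'\text{ a prefix of }\nu}c_{\nu'}(i)\ge1,$$
where $\nu$ counts as one of its own $h+1$ prefixes. Define
$$\mathsf{LP}_h=\min_{c\text{ feasible}}\ \max_{\text{plans }P}\ \sum_{x\in P}t^{|\nu(x)|}\,\|c_{\nu(x)}\|_1. \tag{4}$$

For fixed $c$, a maximizing plan can be found by working upward through the histories and applying (iii) at each one. This gives a separation oracle. The ellipsoid method therefore solves (4) in time $s^{O(h)}$ (Grötschel, Lovász and Schrijver, 1988).

**Lemma 2.** If $\mathsf{LP}_h\le t^{2h-1}$, an optimal $c$ yields a $(t/8)^h$-screen with $s^{O(h)}$ blocks.

**Lemma 3.** If $\mathsf{LP}_h>t^{2h-1}$, then $\kappa\ge t^{2(h-5)}$.

Call $Q\subseteq[t]\times[t]$ a *transversal* if its elements have distinct first coordinates. The next lemma holds for any power of two $t=2^\tau$.

**Lemma 4.** Let $\kappa=4^H$ and $p=\lfloor H/\tau\rfloor-1$, so that $t^p\ge\sqrt\kappa/t^2$. If $p\ge1$, there is an injection $\phi:([t]\times[t])^p\to[d]$ such that $\phi(Q_1\times\dots\times Q_p)\in\mathcal F$ for all transversals $Q_1,\dots,Q_p$.

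We first deduce the theorem and then prove the lemmas.

**Proof of part (a).** Since $\kappa\le s<t^{2(h_0-5)}$, Lemma 3 shows that $\mathsf{LP}_{h_0}\le t^{2h_0-1}$. Find the least $h\ge1$ with $\mathsf{LP}_h\le t^{2h-1}$, and output the screen of Lemma 2. We have $\kappa\ge t^{2(h-6)}$: this is trivial for $h=1$, and otherwise it is Lemma 3 at depth $h-1$. Hence $r^2\le t^{12}\kappa\le s^\epsilon\kappa$.

**Proof of part (b).** Every screen has $r\ge1$. If $p<1$ in Lemma 4, then $\kappa\le t^4$ and we are done. Otherwise, choose independent uniform transversals $Q_1,\dots,Q_p$ of size $t$, and set $J=\phi(Q_1\times\dots\times Q_p)$.

Let $F$ be a tensor of Frobenius norm one, with slices $F_e$ indexed by $e\in[t]\times[t]$. For a uniform transversal $Q$ of size $t$, the sum $\sum_{e\in Q}\|F_e\|_{\mathrm F}$ has independent terms in $[0,1]$. Its mean is $t^{-1}\sum_e\|F_e\|_{\mathrm F}\le1$, by Cauchy–Schwarz. So for $x\ge6$, inequality (3) gives $\|\sum_{e\in Q}F_e\|_{\mathrm F}\le x$ except with probability $2^{-x}$.

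Apply this to the indicator tensor of $\phi^{-1}(B)$, one mode at a time. We obtain $|J\cap B|\le x^p\sqrt{|B|}$ except with probability $p2^{-x}$. With $x=\log_2(2ps^A)$, some $J$ satisfies this bound for all blocks at once. Since $|J|=t^p$, condition (2) forces $t^p\le rx^p$. As $p$ is bounded, $x^p\le t$ for large $s$, and so $\kappa\le t^6r^2$. ∎

#### A.2.1 Proof of Lemma 1

A *derivation* is a rooted tree whose nodes are copies of gates. A choice node has one of its predecessors as its only child, a union node has both as children, and input nodes are leaves.

A *fragment* is a nonempty connected set of nodes in a derivation such that at most one node outside the set is a child of a node inside it. That node, if it exists, is the *hole*. The *type* of a fragment is $(x,y)$, where $x$ is its top gate and $y$ is the gate at its hole, with $y=\bot$ if there is no hole. Replacing a fragment by another of the same type produces a derivation.

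The states are the types that occur, together with a null state. Let $\mathcal F_u$ consist of the sets of coordinates that appear together in some fragment of type $u$. The root state is $(\text{output},\bot)$. A split of $u$ lists the types of at most $t$ disjoint fragments inside one fragment of type $u$, padded with null states. The null state has family $\{\emptyset\}$, and its only split is all null. Property (i) follows by replacement.

For (ii), take a fragment of type $u$ containing $J$, and mark one input node for each element of $J$. Repeatedly select a lowest node that has more than $w$ marks below it which are not below a previously selected node. This selects at most $|J|/w$ nodes, none of them marked. Add the hole, and close the selected set under lowest common ancestors. The result $R$ has at most $2(|J|/w+1)$ nodes, and still none is marked.

Deleting $R$ leaves at most $2|R|+1\le t/2+5\le t$ components, each with at most $w$ marks. If a component had two children in $R$, it would contain their lowest common ancestor, which is impossible. So every component is a fragment, and (ii) follows.

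For (iii), let $V(x,y,m)$ be the largest weight of $m$ disjoint fragments inside a fragment of type $(x,y)$. Set $V(y,y,0)=0$ for an empty remainder, including $y=\bot$, and assign $-\infty$ to impossible cases. There are two possibilities for the top node.

- It begins a selected fragment of type $(x,z)$. The value is the weight of $(x,z)$ plus $V(z,y,m-1)$.
- It is not selected. At a choice gate we pass to either predecessor. At a union gate we divide $m$ between the predecessors and give the hole to one of them. At an input gate we have $V(x,\bot,0)=0$.

This recursion takes polynomial time. We finish by maximizing over $m\le t$, adding the weight of $t-m$ null states. Finally, $\{i\}\in\mathcal F_u$ if and only if some split of $u$ contains the type of an input gate for $i$. The same recursion decides this. ∎

#### A.2.2 Proof of Lemma 2

Let $B_\nu=\{i:c_\nu(i)\ge1/(h+1)\}$, so that $|B_\nu|\le(h+1)\|c_\nu\|_1$. Let $\mathcal B$ consist of the nonempty sets $B_\nu$ and all singletons. Put $r=(t/8)^h$. If $|J|\le r$, a singleton satisfies (2). So consider a support $J$ with $|J|>r$.

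Every $r$-subset $J'$ of $J$ is the label set of a plan $P$. By feasibility, the sets $B_{\nu(x)}$ for $x\in P$ cover $J'$. A plan has $t^j$ nodes at depth $j$, so Cauchy–Schwarz gives
$$\sum_{x\in P}\sqrt{|B_{\nu(x)}|}\le\Big(\sum_{x\in P}t^{-|\nu(x)|}\Big)^{1/2}\Big(\sum_{x\in P}t^{|\nu(x)|}|B_{\nu(x)}|\Big)^{1/2}\le(h+1)\,t^{h-1/2}=\frac r\gamma,$$
where $\gamma=\sqrt t/((h+1)8^h)$. Hence every such $J'$ has a block $B$ with $|J'\cap B|\ge\gamma\sqrt{|B|}$.

Suppose that (2) fails for $J$ and every block, and choose $J'$ uniformly at random. Then $\mathbb E|J'\cap B|<\sqrt{|B|}$ for all $B\in\mathcal B$. By (3), the probability that some block has $|J'\cap B|\ge\gamma\sqrt{|B|}$ is at most $s^{O(h)}2^{-\gamma}$. This is less than one for large $s$, a contradiction. ∎

#### A.2.3 Proof of Lemma 3

**A branching process.** By the minimax theorem, there is a distribution on plans under which every feasible $c$ has expected cost at least $\mathsf{LP}_h$. Let $\pi(\nu)$ be the expected number of nodes with history $\nu$. Then
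$$\sum_\nu t^{|\nu|}\pi(\nu)\|c_\nu\|_1>t^{2h-1}\qquad\text{for every feasible }c. \tag{5}$$

For an internal history with $\pi(\nu)>0$, define a *draw* as follows. Choose a pair consisting of a plan and one of its nodes with history $\nu$, with probability proportional to that of the plan. Return the histories of the $t$ children of that node. A one-step extension $\nu'$ of $\nu$ appears $\pi(\nu')/\pi(\nu)$ times in a draw on average.

Grow a random tree from the root by making $t$ independent draws at every internal node. Each internal node then has $t^2$ children, and the expected number of nodes with history $\nu$ is $t^{|\nu|}\pi(\nu)$.

Give a leaf the address $(b_1,a_1,\dots,b_h,a_h)\in[t]^{2h}$, where $b_j$ is the index of the draw and $a_j$ is the position within it. Consider a set of leaves in which every two addresses first differ in an $a$-coordinate. Such a set uses at most one draw at each node. By Lemma 1(i), its coordinate labels form a support.

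**The tree has many distinct labels.** Fix a coordinate $i$. Let $q_\nu$ be the probability that the tree grown from $\nu$ contains the label $i$, and call $\nu$ *heavy* if $q_\nu\ge t^{-2}$. Set $c_\nu(i)=1$ if $\nu$ is heavy and has no heavy proper prefix, or if $\pi(\nu)=0$. Otherwise set $c_\nu(i)=0$. A leaf labelled $i$ is heavy, so doing this for all $i$ gives a feasible $c$.

Let $N_\nu$ be the expected number of topmost heavy nodes in the tree grown from $\nu$, and let $\bar q_\nu=\min\{q_\nu,t^{-2}\}$. We claim that
$$\bar q_\nu\ge2^{|\nu|-h}\,t^{-2}N_\nu. \tag{6}$$
This is clear if $\nu$ is heavy, since then $N_\nu=1$. It is also clear for a leaf that is not heavy, since then $N_\nu=0$. In the remaining case, the subtrees of the $t^2$ children are independent given their histories $\nu'$, and $\sum_{\nu'}\bar q_{\nu'}\le1$. Therefore
$$\bar q_\nu=q_\nu\ge\mathbb E\Big[1-\exp\Big(-\sum_{\nu'}\bar q_{\nu'}\Big)\Big]\ge\frac12\,\mathbb E\sum_{\nu'}\bar q_{\nu'}.$$
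Since $N_\nu=\mathbb E\sum_{\nu'}N_{\nu'}$, induction from the leaves proves (6).

At the root, the expected number of topmost heavy nodes is $\sum_\nu t^{|\nu|}\pi(\nu)c_\nu(i)$. Sum (6) at the root over $i$ and use (5). The expected number of distinct coordinate labels is at least $2^{-h}t^{2h-3}$. Fix a tree with at least half this many, and keep one leaf for each of its coordinate labels.

**Pruning to a diamond.** View the kept addresses as a tree with $2h$ levels. We make it regular by the standard dyadic pigeonhole argument, working upward from the leaves. At each level, classify the parents by the integer part of the binary logarithm of their number of children. Keep the class with the most leaves, and trim each of its nodes to the corresponding power of two. Each level loses a factor of at most $2(\tau+1)$.

For large $s$, at least $t^{2h-4}$ leaves remain. Let $2^{\beta_j}$ and $2^{\alpha_j}$ be the branching numbers at the levels of $b_j$ and $a_j$. For $1\le j<h$, put
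$$\gamma_j=\min\{\alpha_j,\beta_{j+1}\}\ge\alpha_j+\beta_{j+1}-\tau.$$
Since $\sum_j(\alpha_j+\beta_j)\ge(2h-4)\tau$ and $\beta_1,\alpha_h\le\tau$, we obtain
$$H:=\sum_{j<h}\gamma_j\ge(2h-6)\tau-(h-1)\tau=(h-5)\tau.$$

Take an edge of $\mathsf D_H$. Cut its string of $a$-bits into consecutive words $a^{(1)},\dots,a^{(h-1)}$ of lengths $\gamma_1,\dots,\gamma_{h-1}$, and cut its string of $b$-bits in the same way. Number the children of each node of the pruned tree from zero. Send the edge to the label of the leaf reached by taking the children numbered
$$0,\ a^{(1)},\ b^{(1)},\ a^{(2)},\ b^{(2)},\ \dots,\ a^{(h-1)},\ b^{(h-1)},\ 0 .$$
This map is well defined and injective.

If two edges lie on a common path, they first differ at an $a$-bit, say in the word $a^{(j)}$. Their leaves then first differ at the level of $a_j$. Hence every path maps to a support, and $\kappa\ge4^H\ge t^{2(h-5)}$. ∎

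**Remark 3.** This proof is constructive. The ellipsoid method returns a distribution on polynomially many plans that satisfies (5). The random tree has at most $t^{2h}$ labels, so it has the required number with probability at least $t^{-4}$. Combined with the proof of Theorem 2, repeated trials find a diamond with at least $t^{-18}\kappa\ge s^{-\epsilon}\kappa$ edges in polynomial time. The proof of Proposition 2 works with any embedded diamond in place of a largest one. Thus, for efficiently constructible sequences of circuits and parameters, the reduction needs no advice.

#### A.2.4 Proof of Lemma 4

Identify $[t]$ with $\{0,1\}^\tau$. Cut the first $(p+1)\tau$ of the $a$-bits of $\mathsf D_H$ into words $a^{(1)},\dots,a^{(p+1)}$ of length $\tau$, and do the same for the $b$-bits. Map $((y_1,z_1),\dots,(y_p,z_p))$ to the edge with $a^{(j)}=y_j$ and $b^{(j+1)}=z_j$ for $j\le p$, and with all other bits zero. This map is injective.

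Suppose that two elements of $Q_1\times\dots\times Q_p$ first differ in their $j$th pair. Since $Q_j$ is a transversal, they differ in $y_j$. Their edges agree on $b^{(1)},\dots,b^{(j)}$ and on $a^{(1)},\dots,a^{(j-1)}$, so they first differ at an $a$-bit. The image of the product therefore lies on one path. Composing with the embedding of $\mathsf D_H$ gives $\phi$. ∎

### A.3 Proof of Proposition 1

Let $W^{(j)}=\widehat\Sigma^{(j)}-\mathbb E\widehat\Sigma^{(j)}$. For a fixed unit vector $u$, each entry of $W^{(j)}u$ is an average of centered subexponential variables of bounded norm. The vectors $u_B$ are independent of the second batch, and $w$ is independent of the third. For large $C_0$, Bernstein's inequality and a union bound give
$$\max_{B\in\mathcal B}\|W^{(2)}u_B\|_\infty\le\zeta\qquad\text{and}\qquad\|W^{(3)}w\|_\infty\le\zeta \tag{7}$$
with probability at least $1-C/s$. Under the null, (7) implies that $T=\emptyset$. Otherwise,
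$$(\widehat\Sigma^{(2)}-I_d)u_B=\lambda\langle u_B,v_*\rangle v_*+W^{(2)}u_B, \tag{8}$$
so $T\subseteq S:=\operatorname{supp}(v_*)$.

We need two further facts. First, for a fixed nonempty set $I$ with $|I|\le r^2$, Gaussian covariance concentration (Vershynin, 2018, Section 4.7) gives
$$\|W^{(1)}_I\|_{\mathrm{op}}\le C\sqrt{|I|(\log s)/n} \tag{9}$$
with probability at least $1-1/s$. Second, comparing Rayleigh quotients shows that, for any nonempty $I$, a leading eigenvector $u$ of $\widehat\Sigma^{(1)}_I$ satisfies
$$\lambda\langle u,v_*\rangle^2\ge\lambda\|(v_*)_I\|_2^2-2\|W^{(1)}_I\|_{\mathrm{op}}. \tag{10}$$

Let $\ell=1+\ln d$. Since $\sum_{m\le d}1/m\le\ell$, there is an $m$ such that the $m$ largest squared entries of $v_*$ are all at least $1/(m\ell)$. Let $J$ be their index set, and let $B$ satisfy (2) for $J$. Because $|J\cap B|\le\min\{m,|B|\}$, condition (2) implies
$$|B|\le r^2,\qquad|J\cap B|\ge m^2/r^2,\qquad m\le r^2 .$$
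The last deduction applies to every support, so $k\le r^2$. We may thus use (9) for both $B$ and $S$.

We have $\|(v_*)_B\|_2^2\ge|J\cap B|/(m\ell)\ge\sqrt{|B|}/(r\ell)$. For large $C_1$, inequalities (9) and (10) give $\langle u_B,v_*\rangle^2\ge|J\cap B|/(2m\ell)$. Hence, for every $i\in J$,
$$\lambda^2\langle u_B,v_*\rangle^2v_{*,i}^2\ge\frac{\lambda^2|J\cap B|}{2m^2\ell^2}\ge\frac{\lambda^2}{2r^2\ell^2}>4\zeta^2.$$
By (7) and (8), $J\subseteq T$, and so $\|(v_*)_T\|_2^2\ge1/\ell$.

Since $\|W^{(1)}_T\|_{\mathrm{op}}\le\|W^{(1)}_S\|_{\mathrm{op}}\le\lambda/(4\ell)$, inequality (10) gives $\langle w,v_*\rangle^2\ge1/(2\ell)$. Put $a=\lambda\langle w,v_*\rangle$. By (7), the thresholded vector in step 4 vanishes outside $S$ and differs from $av_*$ by at most $2\zeta$ in each coordinate. It is nonzero because $2\zeta\sqrt k<|a|$. After normalization, its distance from $\operatorname{sign}(a)v_*$ is at most $4\zeta\sqrt k/|a|$, which proves (1). ∎

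### A.4 Proof of Proposition 2

**Parameters.** Let $t$ be the largest power of two not exceeding $s^{\epsilon/14}$. Take $p$ and $\phi$ from Lemma 4. We have $p\ge1$ because $\kappa\ge s^\epsilon$. Let $p'=\lfloor\frac12\log_tn\rfloor$ and $m=p+p'$. Since $n$ is at most polynomial in $s$, the integer $m$ is bounded. Also $t^m\ge\sqrt{n\kappa}/t^3$. Set
$$K_0=\lceil t^{1-1/m}\rceil,\qquad K=mK_0,\qquad N=Kt,\qquad M=t^{16m},\qquad K'=t^{8m-1}.$$
These parameters satisfy the conditions of Conjecture 1.

Write the graph as an $N\times M$ sign matrix, with $+1$ for an edge. Divide its rows into matrices $E^{(1)},\dots,E^{(m)}$, each containing $K_0$ whole parts, and index the rows of each by $\Omega=[K_0]\times[t]$. Under $H_1$, the planted rows of $E^{(j)}$ form a transversal $Q_j$ of size $K_0$. Let $R$ be the set of planted columns. Under $H_1$ we condition on these sets throughout.

**Step 1: make one matrix Gaussian.** Let $\mu=1/\ln t$, and let $\varphi_a$ be the density of $\mathcal N(a,1)$. In $E^{(1)}$, independently replace each $+1$ by a sample from $\varphi_\mu$, and each $-1$ by a sample from the density proportional to $(2\varphi_0-\varphi_\mu)_+$. The latter can be drawn by rejection from $\varphi_0$, with acceptance probability at least $1/2$.

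The image of a fair sign has total variation distance from $\mathcal N(0,1)$ at most
$$\int(\varphi_\mu-2\varphi_0)_+\le\Pr\{\mathcal N(\mu,1)>(\ln2)/\mu\}=t^{-\omega(1)}.$$
Summing over the entries, we may assume at a total variation cost of $o(1)$ that the result $Y$ is a standard Gaussian matrix under $H_0$. Under $H_1$ it is such a matrix plus $\mu\mathbf 1_{Q_1}\mathbf 1_R^\top$. In both cases it is independent of $E^{(2)},\dots,E^{(m)}$.

**Step 2: multiply the other rows.** For $e=(e_2,\dots,e_m)\in\Omega^{m-1}$ and $c\in[M]$, define
$$P_{e,c}=\prod_{j=2}^mE^{(j)}_{e_j,c},$$
where an empty product equals one. The matrix $P$ has at most $t^{2m}$ rows, and its columns are independent. In an unplanted column, the product of two distinct entries has mean zero. So under either hypothesis,
$$\mathbb E\|PP^\top/M-I\|_{\mathrm F}^2\le t^{4m}\,\frac{M+K'^2}{M^2}\le2t^{-12m}. \tag{11}$$

With probability $1-o(1)$, the matrix $U=P^\top(PP^\top)^{-1/2}$ therefore exists and has orthonormal columns. If it does not exist, the reduction outputs zero. Form $YU$, viewed as a tensor indexed by $\Omega^m$. Conditionally on $P$, its entries are independent Gaussians of variance one. Its mean is zero under $H_0$ and $\mu\mathbf 1_{Q_1}(U^\top\mathbf 1_R)^\top$ under $H_1$.

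Let $Q'=Q_2\times\dots\times Q_m$. In a planted column, $P_{e,c}$ equals one for $e\in Q'$ and is a fair sign otherwise. Since $K'/\sqrt M=1/t$,
$$M^{-1/2}P\mathbf 1_R=t^{-1}\mathbf 1_{Q'}+\xi,\qquad\mathbb E\|\xi\|_2^2\le t^{2m}K'/M\le t^{-6m}.$$
Together with (11) and $\|\mathbf 1_{Q'}\|_2\le t^m$, this gives
$$\|U^\top\mathbf 1_R-t^{-1}\mathbf 1_{Q'}\|_2=O_{\mathbb P}(t^{-3m}).$$

Since $\mu\|\mathbf 1_{Q_1}\|_2\le\sqrt t$, the conditional mean under $H_1$ is within $o_{\mathbb P}(1)$ in Frobenius norm of
$$\frac\mu t\,\mathbf 1_{Q_1}\otimes\dots\otimes\mathbf 1_{Q_m}. \tag{12}$$
The total variation distance between two Gaussians with identity covariance is at most the distance between their means. We may therefore take the mean to be exactly (12), at a further cost of $o(1)$.

**Step 3: embed in the structure.** Flatten the tensor, using its first $p'$ indices for rows and its last $p$ indices for columns. There are at most $t^{2p'}\le n$ rows. Place the columns in $[d]$ using $\phi$, and fill the remaining entries of an $n\times d$ matrix $F$ with independent standard Gaussians.

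Under $H_0$, the matrix $F$ is standard Gaussian. Under $H_1$, it is a standard Gaussian matrix plus $\theta uv^\top$, where $u$ and $v$ are unit vectors. By Lemma 4, $v\in\mathcal M$. The scalar $\theta$ is known, and
$$\theta^2=\mu^2t^{-2}K_0^m\ge\mu^2t^{m-3}\ge\mu^2t^{-6}\sqrt{n\kappa}.$$
Since $\kappa/(n\lambda^2)\ge s^\epsilon\ge t^{14}$, we have $\theta^2/(n\lambda)\ge\mu^2t\to\infty$.

**Step 4: rescale and rotate.** Independently draw $\chi\sim\chi^2_n$, a Haar orthogonal $n\times n$ matrix $O$, and a standard Gaussian $n\times d$ matrix $Z'$. Output
$$X=O\big(\alpha F+\sqrt{1-\alpha^2}\,Z'\big),\qquad\alpha=\min\{1,\sqrt{\lambda\chi}/\theta\}.$$
Given $(O,\chi)$, the noise in $X$ is standard Gaussian. This proves the claim under $H_0$.

Under $H_1$, Markov's inequality gives $\alpha<1$ with probability $1-o(1)$. On this event the signal is $\sqrt\lambda\,(\sqrt\chi\,Ou)\,v^\top$. The vector $\sqrt\chi\,Ou$ has law $\mathcal N(0,I_n)$ and is independent of the noise. Thus $X$ is within total variation distance $o(1)$ of $\mathcal D(\lambda;v)^{\otimes n}$. All bounds are uniform in the planted sets, and averaging over them completes the proof. ∎

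### A.5 Proofs of the corollaries in Section 4

**Proof of Corollary 1.** Take as blocks the leaf sets of the nodes at depth $j$. A support meets at most $k_1\cdots k_j$ of them, so they form a screen with $r^2=(k_1\cdots k_j)^2m_{j+1}\cdots m_L$. Theorem 2(b) gives the upper bound.

For the lower bound, write the $j$th digit of a leaf as $\log_2k_j$ *series* bits followed by $\log_2(m_j/k_j)$ *parallel* bits. A set of leaves in which every two first differ at a series bit is a support. Let $H$ be the largest integer with $4^H\le\Theta$. Then $4^H\ge\Theta/2$.

Cut the string of bit positions anywhere. Let $\sigma$ count the series positions before the cut, and let $\rho$ count all positions after it. Within a digit, $2\sigma+\rho$ first rises and then falls, so its minimum occurs at a digit boundary. Hence $2\sigma+\rho\ge\log_2\Theta\ge2H$ at every cut.

The final cut shows that there are at least $H$ series positions. Put the bits $a_1,\dots,a_H$ of a diamond edge in the first $H$ of them. The cut just before $a_l$ shows that at least $H-l+1$ unused positions follow $a_l$. Put $b_1,\dots,b_H$ in the last $H$ unused positions, so that each $b_l$ follows $a_l$, and set all other bits to zero. Two edges that first differ at $a_l$ now map to leaves that first differ at the position of $a_l$. This embeds $\mathsf D_H$. ∎

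**Proof of Corollary 2.** Let $Z$ attain the minimum. A support has at least half of its elements in $Z$, or at least a fraction $1/(2g)$ of them in one set $G\setminus Z$. The nonempty sets among these therefore form a $2\sqrt\Theta$-screen, and Theorem 2(b) gives the upper bound.

For the lower bound, let $b=\lceil\Theta/(2g^2)\rceil$ and start with $Z=\emptyset$. While $|Z|\le\Theta/2$, the definition of $\Theta$ supplies a group with at least $b$ elements outside $Z$. Add $b$ of them to $Z$. This produces $m$ disjoint sets of size $b$, with $mb>\Theta/2$, and the union of any $\min\{g,m\}$ of them is a support. Round $m$, $b$ and $\min\{g,m\}$ down to powers of two. The embedding of Corollary 1 then gives $\kappa\ge c\min\{mb,g^2b\}\ge c\,\Theta/2$. ∎
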